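# The Convex Body Behind Subspace Segmentation via Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the regularizer $\|Z^TZ\|_1$ of SSQP (Wang et al. 2011) learns about the distribution of the data. The answer is a convex body. Fix the dimension and the weight $\lambda$. Draw each class independently from a law that either has bounded support, or has finite variance and charges every open cone of its subspace. As the sample grows, the residuals within a class become projections onto a convex body, and the row sums of $Z$ become proportional to its support function. Apart from ties, the fraction of weight between classes vanishes if and only if each class has the largest support function on almost all of its own data. A strict margin gives exact block diagonality. The subspaces may be dependent and the data unnormalized. We deduce that a large $\lambda$ can destroy block diagonality, and that the successful values of $\lambda$ can form arbitrarily many separate windows. We also address sparsity. For generic $N$ points in $\mathbb R^D$ with distinct residuals, the minimizer is unique and has at most $(D+1)N$ nonzero entries. Yet there are densities for which some minimizer is almost entirely nonzero.

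## Introduction

Given data $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$, SSQP builds an affinity matrix from a solution of

$$\min_Z\ f(Z)=\|XZ-X\|_F^2+\lambda\|Z^TZ\|_1\quad\text{s.t.}\quad Z\ge0,\ \ \mathrm{diag}(Z)=0. \tag{1}$$

On the feasible set the regularizer equals $\|Ze\|^2$, where $e$ is the all-one vector. It therefore charges each point for the total use that the others make of it. Unlike the $\ell_1$ penalty, it couples all the columns of $Z$. We identify the effect of this coupling on large samples. It is described by the following object.

For a compact convex set $C$, write $\Pi_C$ for the nearest-point map and $h_C(x)=\max_{v\in C}\langle v,x\rangle$ for the support function.

**Definition 1.** *(Body of a law) A probability measure $\mu$ on $\mathbb R^D$ with $\mu(\{0\})=0$ is* regular *if either*

- *(A) its support is bounded, or*
- *(B) it has a finite second moment, is carried by a subspace $S$, and gives positive mass to every nonempty open cone of $S$.*

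*Its* body *$C_\mu$ is the smallest minimizer, among compact convex sets containing $0$, of*

$$J_\mu(C)=\int\Big(\mathrm{dist}(x,C)^2+\frac1\lambda h_C(x)^2\Big)\,d\mu(x). \tag{2}$$

*We write $\Pi_\mu$ and $h_\mu$ for its nearest-point map and support function. We write $\Omega_\mu$ for the closure of $\{x/\|x\|:x\in\mathrm{supp}\,\mu,\ x\ne0\}$.*

Type (A) includes unit vectors, images with bounded pixel values, and bounded data near affine subspaces. Type (B) includes centered Gaussians on subspaces.

### Prior work

Wang et al. (2011) proved that the solution of (1) is block diagonal for orthogonal subspaces. They argued informally that a large $\lambda$ can replace orthogonality. They also observed sparse solutions and noted that a proof was lacking. Lu et al. (2012) weakened orthogonality to independence for the variant with the exact constraint $X=XZ$. Their theorem for penalized programs still assumes orthogonality.

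Sparse subspace clustering (SSC) has sufficient conditions that allow dependent subspaces and noise (Soltanolkotabi and Candès 2012; Wang and Xu 2016). There is also a necessary and sufficient nullspace condition for its noiseless form (Kaba et al. 2021). These results treat one column at a time, so they do not apply to (1).

That a lasso residual is a projection onto a polyhedron is classical (Osborne, Presnell, and Turlach 2000). The closest result to our limit theorem is due to Choné, Gozlan, and Kramarz (2022). They study transport by unnormalized kernels between two prescribed measures, and show that the residual for a quadratic cost is a projection onto a convex set. In (1) the second measure is not prescribed, and the diagonal is forbidden. Fitting support functions by least squares goes back to Prince and Willsky (1990). Leong et al. (2023) associate a star body with a data source through a different objective. Our sparsity bound uses a theorem from polyhedral scene analysis (Sugihara 1986; Whiteley 1989).

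### Our contributions

We show that, for regular laws, the body determines the residuals and row sums of (1) as $N\to\infty$ (Theorem 4). This yields a criterion for asymptotic block diagonality that is necessary and sufficient apart from ties (Theorem 5). To our knowledge it is the first such criterion for (1). It needs no assumption on the arrangement of the subspaces. We compute the body in several cases and show that the informal claim about large $\lambda$ fails in general. Finally, we prove that for generic data only coinciding residuals can make a minimizer dense, and that they sometimes do (Theorem 7).

Our limits are taken with $D$, $\lambda$ and the laws fixed, and we give no rates. We do not address connectivity within a class, which is a separate issue (Wang, Wang, and Singh 2016).

## SSQP as Convex Body Fitting

We first derive a dual of (1) and pass to the limit. We then treat block diagonality, the computation of the body, and sparsity.

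### Dual formulation

**Lemma 2.** *Let $\mu$ be regular. Then $J_\mu$ has a minimizer, and all minimizers have the same nearest-point map and support function on $\mathrm{supp}\,\mu$. The smallest minimizer exists and equals*
$$C_\mu=\overline{\mathrm{conv}}\big(\{0\}\cup\Pi_\mu(\mathrm{supp}\,\mu)\big).$$
*Moreover $\int h_\mu\,d\mu>0$, and $C_\mu\subset S$ in case (B).*

*Proof.* Replacing $C$ by $\overline{\mathrm{conv}}(\{0\}\cup\Pi_C(\mathrm{supp}\,\mu))$ does not increase $J_\mu$. In case (A) the new set lies in a fixed ball, since $\|\Pi_Cx\|\le\|x\|$. In case (B) we may replace $C$ by its orthogonal projection onto $S$. For $C\subset S$,

$$\int h_C^2\,d\mu\ge\kappa\max_{v\in C}\|v\|^2,\qquad \kappa:=\min_{u\in S,\,\|u\|=1}\int\langle u,x\rangle_+^2\,d\mu>0. \tag{3}$$

So in both cases there is a bounded minimizing sequence. Blaschke's selection theorem and the continuity of $J_\mu$ in the Hausdorff metric give a minimizer.

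Let $C,C'$ be minimizers. The set $(C+C')/2$ contains $(\Pi_Cx+\Pi_{C'}x)/2$ and has support function $(h_C+h_{C'})/2$. By the parallelogram law its value is at most
$$\min J_\mu-\tfrac14\int\big(\|\Pi_C-\Pi_{C'}\|^2+\lambda^{-1}(h_C-h_{C'})^2\big)\,d\mu .$$
The integrand is continuous, so it vanishes on the support. Hence the set in the statement is a minimizer contained in every minimizer.

If $h_\mu=0$ on the support, then $\|\Pi_\mu x\|^2\le\langle\Pi_\mu x,x\rangle\le0$ there, so $\min J_\mu=\int\|x\|^2d\mu$. But choose a unit vector $v$ with $\int\langle v,x\rangle_+d\mu>0$. The segment $[0,tv]$ has value at most $\int\|x\|^2d\mu-2t\int\langle v,x\rangle_+d\mu+O(t^2)$, which is smaller for small $t>0$. □

For a minimizer $Z$ of (1), with columns $z_j$, define the *residuals*, *row sums* and *prices*
$$w_j=x_j-Xz_j,\qquad r_i=\sum_jz_{ij},\qquad s_i=\lambda r_i .$$
The pair $(w,s)$ is the same for all minimizers, because $f$ is strictly convex in $(XZ,Ze)$. A feasible $Z$ is a minimizer if and only if

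$$\langle w_j,x_i\rangle\le s_i\quad\text{for all }i\ne j,\qquad\text{with equality whenever }z_{ij}>0. \tag{4}$$

In particular $\langle w_j,x_j-w_j\rangle=\sum_iz_{ij}s_i\ge0$. Together with $f(Z)\le f(0)$, this gives

$$\|w_j\|\le\|x_j\|,\qquad \lambda\sum_ir_i^2\le\sum_i\|x_i\|^2 . \tag{5}$$

For vectors $v_1,\dots,v_N$ and numbers $t_1,\dots,t_N$, put $\Phi(v,t)=\sum_j\|x_j-v_j\|^2+\lambda^{-1}\sum_it_i^2$.

**Lemma 3.** *For every minimizer $Z$ and every $(v,t)$,*

$$\Phi(v,t)-\Phi(w,s)=\sum_j\|v_j-w_j\|^2+\frac1\lambda\sum_i(t_i-s_i)^2+2\sum_{i\ne j}z_{ij}\big(t_i-\langle v_j,x_i\rangle\big). \tag{6}$$

*Moreover $\min f=\sum_j\|x_j\|^2-\Phi(w,s)$.*

*Proof.* Expand the squares about $(w,s)$. By (4), half of the cross term is
$$\sum_j\langle Xz_j,w_j-v_j\rangle+\sum_ir_i(t_i-s_i)=\sum_{i\ne j}z_{ij}\big(s_i-\langle v_j,x_i\rangle+t_i-s_i\big).$$
This gives (6). Taking $v=0$ and $t=0$ gives the last claim. □

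If (4) also held for $i=j$, the prices would be the values of the support function of $\mathrm{conv}\{0,w_1,\dots,w_N\}$. It need not, so the zero diagonal has to be controlled in the limit.

### Large-sample limit

**Theorem 4.** *Fix $\lambda>0$ and let $x_1,x_2,\dots$ be independent with a regular law $\mu$. Almost surely, as $N\to\infty$:*

- *(a) $\mathrm{conv}\{0,w_1,\dots,w_N\}\to C_\mu$ in the Hausdorff metric;*
- *(b) $\max_i|s_i-h_\mu(x_i)|/\|x_i\|\to0$;*
- *(c) $\max\{\|w_j-\Pi_\mu x_j\|:\|x_j\|\le M\}\to0$ for every $M$;*
- *(d) $\Phi(w,s)/N\to J_\mu(C_\mu)$.*

*Proof.* Write $\Pi=\Pi_\mu$ and $h=h_\mu$. Almost surely all $x_i$ lie in $\mathrm{supp}\,\mu\setminus\{0\}$, and the empirical measure $\mu_N$ converges to $\mu$ weakly and in second moment. The rest of the proof is deterministic. We use two standard consequences of this convergence.

First, $\sum_{j\in T}\|x_j\|^2=o(N)$ whenever $|T|=o(N)$. Second, $J_{\mu_N}(C)\to J_\mu(C)$ uniformly over the sets $C$ in any fixed ball, by equicontinuity and Blaschke's theorem. The integrals defining $\kappa$ converge uniformly in $u$ for the same reason.

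*Step 1: the residuals are bounded.* In case (A) this follows from (5). In case (B) we have $w_j\in S$. By (4) and (5), uniformly in $j$,
$$\lambda\sum_i\|x_i\|^2\ge\sum_is_i^2\ge\sum_{i\ne j}\langle w_j,x_i\rangle_+^2\ge(\kappa-o(1))N\|w_j\|^2 .$$
So in both cases $\max_j\|w_j\|\le L$ for some constant $L$ and all large $N$.

*Step 2: the diagonal is negligible on average.* Let $\varepsilon=N^{-1/(2D)}$. Call $j$ *isolated* if $\|w_j-w_l\|>\varepsilon$ for all $l\ne j$. By comparing volumes, at most $(1+2L/\varepsilon)^D=O(\sqrt N)$ indices are isolated. Let $B_N$ be the convex hull of $0$ and the residuals that are not isolated.

Each of these residuals is within $\varepsilon$ of some $w_l$ with $l\ne i$, whatever $i$ is. So (4) gives
$$h_{B_N}(x_i)\le s_i+\varepsilon\|x_i\|\quad\text{for every } i.$$
Also $\mathrm{dist}(x_j,B_N)\le\|x_j-w_j\|$ if $j$ is not isolated, and $\mathrm{dist}(x_j,B_N)\le\|x_j\|$ otherwise. Since $\sum_i s_i^2=O(N)$, we obtain
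$$J_\mu(C_\mu)\le J_\mu(B_N)=J_{\mu_N}(B_N)+o(1)\le\Phi(w,s)/N+o(1).$$
Now apply (6) with $v_j=\Pi x_j$ and $t_i=h(x_i)$. Its last sum is nonnegative, and $\Phi(v,t)/N\to J_\mu(C_\mu)$. This proves (d), and also

$$\sum_j\big(\|w_j-\Pi x_j\|^2+(s_j-h(x_j))^2\big)=o(N). \tag{7}$$

*Step 3: uniform lower bounds.* Fix $x\in\mathrm{supp}\,\mu$. Every ball around $x$ contains a positive fraction of the sample. By (7) and the continuity of $\Pi$ and $h$, we can choose for all large $N$ two distinct indices $l$, each satisfying

$$(x_l,w_l,s_l)\to(x,\Pi x,h(x)). \tag{8}$$

One of the two differs from any prescribed index. By (4), $s_i\ge\langle\Pi x,x_i\rangle-o(1)\|x_i\|$ uniformly in $i$.

By Lemma 2, $C_\mu$ is approximated arbitrarily well by the convex hull of $0$ and finitely many points $\Pi x$. It follows that $s_i\ge h(x_i)-o(1)\|x_i\|$ uniformly in $i$, and that $C_\mu$ lies within $o(1)$ of $\mathrm{conv}\{0,w_1,\dots,w_N\}$.

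*Step 4: uniform upper bounds.* Consider any subsequence of sample sizes and indices $j=j_N$ with $w_j\to w_*$. For $x\in\mathrm{supp}\,\mu$, take $l\ne j$ as in (8). Passing to the limit in $\langle w_j,x_l\rangle\le s_l$ gives

$$\langle w_*,x\rangle\le h(x)\quad\text{for all }x\in\mathrm{supp}\,\mu. \tag{9}$$

Thus $\mathrm{conv}(C_\mu\cup\{w_*\})$ has the same support function as $C_\mu$ on $\mathrm{supp}\,\mu$, so it also minimizes $J_\mu$. By Lemma 2 its nearest-point map agrees with $\Pi$ there. Hence

$$\langle w_*-\Pi x,\ x-\Pi x\rangle\le0\quad\text{for all }x\in\mathrm{supp}\,\mu. \tag{10}$$

Suppose in addition that $x_j\to x$, and take $l\ne j$ as in (8) for this $x$. By (4) and $z_{lj}\le s_l/\lambda$,
$$\langle w_l-w_j,\ x_j-w_j\rangle=\sum_iz_{ij}\big(\langle w_l,x_i\rangle-s_i\big)\le\frac{s_l}{\lambda}\big(\langle w_l,x_l\rangle-s_l\big)_+ .$$
The right side tends to $0$ because $\langle\Pi x,x\rangle\le h(x)$. So $\langle\Pi x-w_*,x-w_*\rangle\le0$. Adding (10) gives $\|w_*-\Pi x\|^2\le0$. By compactness, (c) follows.

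Every limit $w_*$ lies in $C_\mu$. In case (A) this follows from (c). In case (B), inequality (9) extends to all of $S$ by homogeneity and continuity, and both $w_*$ and $C_\mu$ lie in $S$. This completes (a).

Finally, (4) shows that $s_i=\max(0,\max_{j\ne i}\langle w_j,x_i\rangle)$. So (a) gives the upper bound in (b). □

### Block diagonal property

Now let there be $n$ classes with regular laws $\mu_1,\dots,\mu_n$. Class $\alpha$ consists of the first $N_\alpha$ terms of an independent sequence with law $\mu_\alpha$, and $N_\alpha/N\to\pi_\alpha>0$. Abbreviate $h_\alpha=h_{\mu_\alpha}$, and define $\Pi_\alpha$ and $\Omega_\alpha$ similarly.

A *cross entry* is an entry $z_{ij}$ with $i$ and $j$ in different classes. The *leakage* of $Z$ is the sum of its cross entries divided by the sum of all its entries.

**Theorem 5.** *Fix $\lambda>0$. The following hold almost surely.*

- *(a) If $h_\alpha<h_\beta$ on $\Omega_\beta$ for all $\alpha\ne\beta$, then for all large $N$ every minimizer of (1) is block diagonal.*
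- *(b) If $h_\alpha<h_\beta$ holds $\mu_\beta$-almost everywhere for all $\alpha\ne\beta$, then the leakage tends to $0$, uniformly over minimizers.*
- *(c) If $\mu_\beta\{h_\alpha>h_\beta\}>0$ for some $\alpha\ne\beta$, then for all large $N$ the leakage of every minimizer exceeds a positive constant.*

If $\mu_\beta\{h_\alpha=h_\beta\}=0$ for all $\alpha\ne\beta$, exactly one of (b) and (c) applies. The leakage then vanishes if and only if the rule $x\mapsto\arg\max_\alpha h_\alpha(x)$ labels almost every point correctly. The proportions $\pi_\alpha$ play no role.

*Proof.* Solve (1) on each class separately, and let $Z^0$ be the resulting block diagonal matrix. Theorem 4 applies classwise to its residuals and prices $(w^0,s^0)$.

(a) By compactness, $h_\beta-h_\alpha\ge\eta>0$ on $\Omega_\beta$ for all $\alpha\ne\beta$. Let $j$ be in class $\alpha$ and $i$ in class $\beta$. By Theorem 4(a,b), uniformly in $i$ and $j$,
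$$s_i^0-\langle w_j^0,x_i\rangle\ge h_\beta(x_i)-h_\alpha(x_i)-o(1)\|x_i\|\ge(\eta-o(1))\|x_i\|>0 .$$
So $Z^0$ satisfies (4) for the whole data set, strictly at every cross entry. All minimizers share $(w^0,s^0)$, so their cross entries vanish.

(b) Let $Z$ be a minimizer. From $\min f\le f(Z^0)$, Lemma 3 and Theorem 4(d), we get
$$\Phi(w,s)\ge N\sum_\alpha\pi_\alpha\min J_{\mu_\alpha}-o(N).$$
Put $v_j=\Pi_\alpha x_j$ for $j$ in class $\alpha$, and $t_i=h_\beta(x_i)$ for $i$ in class $\beta$. Then $\Phi(v,t)=N\sum_\alpha\pi_\alpha\min J_{\mu_\alpha}+o(N)$.

For $i$ in class $\beta$, let $g_i=h_\beta(x_i)-\max_{\alpha\ne\beta}h_\alpha(x_i)$, which is positive almost surely. The quantity $t_i-\langle v_j,x_i\rangle$ is always nonnegative, and it is at least $g_i$ at cross entries. So (6) gives
$$\sum_{\rm cross}z_{ij}g_i=o(N),\qquad\sum_i(t_i-s_i)^2=o(N).$$
For any $\eta>0$,
$$\sum_{\rm cross}z_{ij}\le\frac{o(N)}\eta+\Big(\sum_ir_i^2\Big)^{1/2}\,\#\{i:g_i\le\eta\}^{1/2}.$$
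Use (5), let $N\to\infty$, and then let $\eta\to0$. The left side is $o(N)$. The sum of all entries is $\lambda^{-1}\sum_it_i+o(N)$, which is of order $N$ by Lemma 2.

(c) Choose $y\in\mathrm{supp}\,\mu_\beta$ with $h_\alpha(y)>h_\beta(y)\ge0$. By Lemma 2 there is $x\in\mathrm{supp}\,\mu_\alpha$ with $\langle\Pi_\alpha x,y\rangle>h_\beta(y)$.

Pair points of class $\beta$ near $y$ with points of class $\alpha$ near $x$. By Theorem 4(b,c), there are constants $c,\eta,M>0$ and, for large $N$, at least $cN$ disjoint pairs $(i,j)$ with
$$\langle w_j^0,x_i\rangle-s_i^0\ge\eta,\qquad\|x_i\|\le M.$$
Add $\tau=\eta/(M^2+\lambda)$ to these entries of $Z^0$. They lie in distinct rows and columns, and each changes $f$ by at most $-2\tau\eta+\tau^2(M^2+\lambda)=-\tau\eta$. Hence

$$\min f\le f(Z^0)-c\tau\eta N. \tag{11}$$

Suppose that, along a subsequence, minimizers $Z$ have leakage tending to $0$. By (5) the sum of all entries is $O(N)$, so the cross entries sum to $o(N)$. Let $m_j$ be the sum of $z_{ij}\|x_i\|$ over the cross entries of column $j$. For every $M'$,
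$$\sum_jm_j\le M'\,o(N)+\Big(\sum_ir_i^2\Big)^{1/2}\Big(\sum_{\|x_i\|>M'}\|x_i\|^2\Big)^{1/2}.$$
Therefore $\sum_jm_j=o(N)$.

Form $Z'$ by deleting all cross entries and zeroing the $o(N)$ columns with $m_j>1$. No row sum increases. The zeroed columns contribute $o(N)$ to $f(Z')$. Each other column increases the loss by at most $2\|x_j\|m_j+m_j^2\le2\|x_j\|\sqrt{m_j}+m_j$. By Cauchy–Schwarz these increases sum to $o(N)$.

Since $Z'$ is block diagonal, $f(Z^0)\le f(Z')\le\min f+o(N)$. This contradicts (11). □

### Computing the body

**Proposition 6.** *Let $\mu$ be regular.*

- *(a) Suppose $x=Ru$, where the length $R$ is independent of the unit vector $u$. Then $C_\mu=a\,\mathrm{conv}(\{0\}\cup\Omega_\mu)$, where $a>0$ is the unique solution of*
$$\lambda\,\mathbb E(R-a)_+=a\,\mathbb ER^2. \tag{12}$$
- *(b) In case (B), as $\lambda\to0$, the set $C_\mu/\lambda$ converges to the unique compact convex set $K_\mu\subset S$ that contains $0$ and minimizes $\int(h_K-1)^2d\mu$.*
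- *(c) In case (A), as $\lambda\to\infty$, the set $C_\mu$ converges to $H=\mathrm{conv}(\{0\}\cup\mathrm{supp}\,\mu)$.*

*Proof.* (a) We have $\mathrm{dist}(Ru,C)\ge(R-h_C(u))_+$. Hence $J_\mu(C)\ge\mathbb E\,\varphi(h_C(u))$, where $\varphi(t)=\mathbb E(R-t)_+^2+t^2\,\mathbb ER^2/\lambda$. This function is strictly convex, and its minimizer solves (12). The stated set attains the value $\varphi(a)$, and the nearest point to $Ru$ in it is $\min(R,a)u$. Since $\mathbb P(R>a)>0$ by (12), Lemma 2 identifies this set as $C_\mu$.

(b) Existence and uniqueness of $K_\mu$ follow from (3) and strict convexity, as in Lemma 2. Write $\|K\|=\max_{v\in K}\|v\|$. Since $\mathrm{dist}(x,\lambda K)^2=\|x\|^2-\lambda\max_{v\in K}(2\langle v,x\rangle-\lambda\|v\|^2)$, we have
$$0\le\frac{J_\mu(\lambda K)-\int\|x\|^2d\mu}{\lambda}+1-\int(h_K-1)^2d\mu\le\lambda\|K\|^2 .$$
So $K=C_\mu/\lambda$ satisfies $\int(h_K-1)^2d\mu\le\int(h_{K_\mu}-1)^2d\mu+\lambda\|K_\mu\|^2$. By (3) these sets stay bounded, and every limit point is $K_\mu$.

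(c) We have $J_\mu(C_\mu)\le J_\mu(H)=O(1/\lambda)$. So the 1-Lipschitz functions $\mathrm{dist}(\cdot,C_\mu)$ tend to $0$ in $L^2(\mu)$, and hence uniformly on the compact support. Now apply Lemma 2. □

### Sparsity

Let $b$ be the largest number of indices that share one residual. It depends only on $X$ and $\lambda$.

**Theorem 7.** *Let $D\ge2$ and $\lambda>0$.*

- *(a) For every $X$, some minimizer has at most $(D+1)N$ nonzero entries.*
- *(b) For Lebesgue-almost every $X$, every minimizer has at most $b(D+1)N$ nonzero entries. If $b=1$, the minimizer is unique.*
- *(c) Suppose the data are independent with a regular, absolutely continuous law $\mu$, and $\mu(\Pi_\mu^{-1}(v))=0$ for every $v$. Then almost surely every minimizer has $o(N^2)$ nonzero entries.*
- *(d) For every $\delta\in(0,1)$ there is an absolutely continuous law with bounded support such that, for independent data from it, almost surely for all large $N$ some minimizer has at least $(1-\delta)N^2$ nonzero entries.*

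The set $\Pi_\mu^{-1}(v)$ is a translate of the normal cone of $C_\mu$ at $v$. So the hypothesis of (c) can fail only at a corner of the body, where this cone has nonempty interior.

We use the Picture Theorem (Whiteley 1989; see Schulze and Whiteley 2017), written in homogeneous coordinates. Let $I$ be a set of pairs $(i,k)$. For $I'\subset I$, let $V(I')$ and $F(I')$ be its sets of first and second entries. For generic $x_i\in\mathbb R^D$, consider the equations
$$t_i=\langle v_k,x_i\rangle,\qquad(i,k)\in I,$$
in the unknowns $t_i\in\mathbb R$ and $v_k\in\mathbb R^D$. They are linearly independent if and only if

$$|I'|\le|V(I')|+D|F(I')|-D\quad\text{for every nonempty }I'\subset I. \tag{13}$$

The usual affine form is obtained by dividing $x_i$ and $t_i$ by the last coordinate of $x_i$. For almost every $X$ the statement holds for all $I\subset\{1,\dots,N\}^2$ at once.

*Proof of Theorem 7.* (a) The minimizers are the feasible matrices with prescribed $XZ$ and $Ze$. These are $(D+1)N$ linear equations, so a vertex of this polytope has at most that many nonzero entries.

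(b) Let $v_1,\dots,v_m$ be the distinct residuals, and let $I=\{(i,k):s_i=\langle v_k,x_i\rangle\}$. We claim that the equations indexed by $I$ are independent.

If not, take a minimal dependent subset $I'$. Its proper subsets satisfy the count in (13), so $I'$ itself violates it. Its rank is therefore $|I'|-1\ge|V(I')|+D|F(I')|-D$. Hence its solution space, in the unknowns that it involves, has dimension at most $D$. The solutions with all $v_k$ equal already form a space of dimension $D$, so there are no others. The prices and the distinct residuals form a solution, which forces $|F(I')|=1$. But then $|I'|=|V(I')|$, which satisfies the count. This contradiction proves the claim.

It follows that $|I|\le N+Dm\le(D+1)N$. By (4), every nonzero entry of $Z$ gives a pair in $I$, and each pair arises at most $b$ times.

If $b=1$, the difference $\Delta$ of two minimizers is supported on $I$ and satisfies $X\Delta=0$ and $\Delta e=0$. Its entries are the coefficients of a linear dependency among the equations, so $\Delta=0$.

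(c) By (b) it suffices to show $b=o(N)$. Otherwise, along a subsequence, at least $cN$ indices share a residual. By Theorem 4(a) we may assume that it converges to some $v$. Choose $M$ with $\mu\{\|x\|\ge M\}<c/2$. Theorem 4(c) and weak convergence give $\mu\{\|\Pi_\mu x-v\|\le\eta\}\ge c/2$ for every $\eta>0$. Letting $\eta\to0$ contradicts the hypothesis.

(d) By rescaling the data, assume $\lambda=1$. Let $p=\delta/2$ and let $e_1$ be the first basis vector. With probability $1-p$, draw a *long* point uniformly from the ball $B(e_1,\eta)$, where $\eta\le1/100$ is chosen below. Otherwise draw a *short* point uniformly from $B(e_1/100,1/200)$.

Let $\mathcal L$ index the $m$ long points, and let $\bar x$ be their mean. Put
$$G=XX^T,\qquad w=m(mI_D+G)^{-1}\bar x,\qquad r_i=\langle w,x_i\rangle .$$
The short points ensure that eventually $G\succeq\sigma NI_D$, with $\sigma>0$ independent of $\eta$. By symmetry and the law of large numbers, $w\to te_1$, where
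$$t=\frac{1-p}{1-p+\int\langle e_1,x\rangle^2d\mu}\ge0.49 .$$
All points lie within $30^\circ$ of $e_1$. So eventually $r_i\ge0.4\|x_i\|\ge1/500$ for every $i$.

Define a matrix with $N$ rows and with columns indexed by $\mathcal L$:
$$Z^1_{ij}=\frac{r_i}m+x_i^TG^{-1}(x_j-\bar x).$$
Its row sums are $r_i$. Since $Gw=m(\bar x-w)$, it satisfies $Xz_j^1=x_j-w$. Its entries are $O(1/N)$ and at least $1/(500N)-4\eta/(\sigma N)$. Fix $\eta$ so small that they exceed $1/(1000N)$.

It remains to remove the diagonal. For $\xi\in\mathbb R^{\mathcal L}$, let $\Delta(\xi)$ have entry $\xi_j$ at position $(j,j)$ and zeros elsewhere. Set $\xi_i=0$ for $i\notin\mathcal L$, and define
$$T(\xi)_{ij}=\frac{\xi_i}m+x_i^TG^{-1}\Big(\xi_jx_j-\frac1m\sum_{l\in\mathcal L}\xi_lx_l\Big).$$
Then $XT(\xi)=X\Delta(\xi)$, and the two matrices have the same row sums. The entries of $T(\xi)$ are $O(\|\xi\|_\infty/N)$. So for large $N$ the system $\xi_j=Z^1_{jj}+T(\xi)_{jj}$ is a contraction, and its solution has $\|\xi\|_\infty=O(1/N)$.

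Let $Z=Z^1+T(\xi)-\Delta(\xi)$, completed by zero columns for the short points. Its diagonal is zero. The other entries of its long columns differ from those of $Z^1$ by $O(1/N^2)$, so they are positive.

Its prices are $s_i=\langle w,x_i\rangle$. Each long column has residual $w$, so (4) holds with equality. Each short column has residual $x_j$, and $\langle x_j,x_i\rangle\le0.015\|x_i\|<s_i$. Thus $Z$ is a minimizer. It has $m(N-1)$ nonzero entries, which eventually exceeds $(1-\delta)N^2$. □

## Examples

We now evaluate the criterion of Theorem 5. We say that SSQP *succeeds* at $\lambda$ when hypothesis (a) of that theorem holds, and that it *leaks* when hypothesis (c) holds.

Suppose that length and direction are independent in every class. Let $a_\alpha$ solve (12) for class $\alpha$, and let $\theta_{\alpha\beta}$ be the smallest angle between $\Omega_\alpha$ and $\Omega_\beta$. By Proposition 6(a), SSQP succeeds if

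$$a_\alpha\cos\theta_{\alpha\beta}<a_\beta\quad\text{for all }\alpha\ne\beta, \tag{14}$$

and it leaks if one of these inequalities is strictly reversed.

### Unit vectors

Here $a_\alpha=\lambda/(1+\lambda)$ for every class. So SSQP succeeds at every fixed $\lambda$ whenever the supports are disjoint. This covers arbitrary laws on subspaces that meet pairwise only at the origin, even when the subspaces are dependent. It also covers angular noise bounded below half the smallest angle.

For intersecting subspaces, none containing another, and laws with densities on their unit spheres, Theorem 5(b) shows that the leakage tends to $0$.

For independent unit vectors from any one law, Theorem 4 and the identity $\sum_iz_{ij}s_i=\langle w_j,x_j-w_j\rangle$ show that all row and column sums of $(1+\lambda)Z$ tend to $1$. So SSQP produces in the limit the doubly stochastic normalization that Lim, Vidal, and Haeffele (2020) impose as a constraint.

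### Two scales

Let two classes have constant lengths $R_1>R_2$, and let $\gamma=\cos\theta_{12}\in(0,1)$. Then $a_\alpha=\lambda R_\alpha/(\lambda+R_\alpha^2)$. If $\gamma R_1\le R_2$, condition (14) holds for every $\lambda$. Otherwise it holds exactly when

$$q<\frac{\lambda}{R_1R_2}<\frac1q,\qquad q=\frac{\gamma R_1-R_2}{R_1-\gamma R_2}\in(0,1).$$

SSQP leaks on both sides of this window. The choice $\lambda=R_1R_2$ always succeeds.

The window can be checked by hand. Take unit vectors $u,v$ at $60^\circ$, and let $X=[4u,4u,v,v]$. The two classwise solutions have entries $16/(16+\lambda)$ and $1/(1+\lambda)$. By (4), a block diagonal minimizer exists if and only if $8/7\le\lambda\le14$. So even for noiseless independent subspaces, block diagonality can fail for all large $\lambda$.

### Arbitrarily many windows

**Proposition 8.** *For every $k$ and every $\theta\in(0,\pi/2)$, there are finitely supported laws on two lines at angle $\theta$, and values $\lambda_1<\dots<\lambda_{2k+1}$, such that SSQP leaks at the odd-numbered values and succeeds at the even-numbered ones.*

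*Proof.* Let $u_1,u_2$ be unit vectors at angle $\theta$. Fix $\rho>1/\cos\theta$ and $m=k+1$. Let $R$ take the values $L^l$, for $l=1,\dots,m$, with probabilities proportional to $L^{-2l}$. Take the laws of $Ru_1$ and $\rho Ru_2$.

By (12), $a_1=a(\lambda)$ and $a_2=\rho\,a(\lambda/\rho^2)$, where the continuous function $a(\lambda)$ solves
$$a=\frac\lambda m\sum_{l=1}^mL^{-2l}(L^l-a)_+ .$$
The right side is nonincreasing in $a$. Fix $c>0$ and $1\le l\le m$, and let $L\to\infty$. We claim that
$$a(mcL^{2l-1/2})\sim cL^{l-1/2},\qquad a(mcL^{2l+1/2})\sim L^l .$$
For the first claim, the sum is $(1+o(1))L^{-l}$ whenever $a$ is of order $L^{l-1/2}$. For the second, the right side is of order $L^{l+1/2}$ at $a=(1-\epsilon)L^l$, and it is $O(L^{l-1/2})$ at $a=(1+\epsilon)L^l$.

Thus $a_2/a_1\to1/\rho$ at $\lambda=mL^{2l-1/2}$, and $a_2/a_1\to\rho$ at $\lambda=mL^{2l+1/2}$. For large $L$, SSQP leaks at these $2m$ values. Between any two consecutive ones the ratio passes through $1$, and there (14) holds. □

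### Gaussian classes

Let class $\alpha$ be the law of $A_\alpha g$, where $g$ is standard Gaussian in $\mathbb R^{d_\alpha}$ and $A_\alpha$ has full column rank. Put $c_d=\mathbb E\|g\|/d$ for $g$ in dimension $d$.

Optimizing along each ray shows that $c_d\|g\|$ is the best positively homogeneous approximation of the constant $1$ in mean square. So the set in Proposition 6(b) has support function $c_{d_\alpha}\|A_\alpha^+x\|$, where $A_\alpha^+$ is the pseudoinverse. At small $\lambda$, SSQP therefore whitens each class. Let
$$\Gamma=\max_{\alpha\ne\beta}\frac{c_{d_\alpha}}{c_{d_\beta}}\,\|A_\alpha^+A_\beta\|_{\rm op}.$$
Strict inequalities between support functions persist under Hausdorff convergence. Hence SSQP succeeds for all sufficiently small $\lambda$ if $\Gamma<1$, and leaks for all sufficiently small $\lambda$ if $\Gamma>1$.

For standard Gaussians on a line and a plane at angle $\theta>0$, we have $c_2/c_1=\pi/4$. The threshold is then $\cos\theta=\pi/4$. These subspaces are independent at every such angle. So the guarantee of Lu et al. (2012) for the exactly constrained program does not extend to any small fixed $\lambda$ when $\cos\theta>\pi/4$.

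## Conclusions

In fixed dimension and for regular laws, SSQP on a large sample fits the convex body that minimizes (2). Comparing the bodies of the classes decides whether the leakage vanishes, except when their support functions tie on a set of positive measure. The weight $\lambda$ changes the sizes and shapes of these bodies, so success need not be monotone in $\lambda$. For generic data, dense minimizers require many equal residuals. Rates of convergence, the case of ties, and connectivity within a class are left open.
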